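# A Short Proof of Optimal Privacy Amplification by Differentially Oblivious Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially oblivious (DO) shuffler hides who sent which message only up to a differentially private leakage. Zhou and Shi showed that it nevertheless amplifies local differential privacy as well as a perfect shuffler does, apart from an additive loss equal to its own parameters. Their proof combines the clone analysis of Feldman, McMillan and Talwar with a weighted matching between permutations.

We give a self-contained proof of about one page. It overwrites the input of a random client, swaps that client with the target, and undoes the overwriting. The only estimate is a Chernoff bound for an average of independent likelihood ratios. The proof covers every $\epsilon_0$-LDP randomizer in the usual range $\epsilon_0\le\log\frac{n-t}{16\log(2/\delta)}$, where $t$ of the $n$ clients may be corrupted, and it gives explicit constants. It uses no earlier amplification theorem, and it reproves the one for perfect shufflers as a special case.

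## 1 Introduction

In the shuffle model [4, 6, 8], each of $n$ clients applies a locally differentially private (LDP) randomizer to its data, and a server receives the resulting messages in random order. Anonymity strengthens the clients' guarantee. Feldman, McMillan and Talwar [9] determined the asymptotically optimal form of this *privacy amplification*.

Since a perfect shuffle is costly to implement, Gordon et al. [14] and Bünz et al. [5] studied *differentially oblivious (DO) shufflers*. These promise only that exchanging the messages of two honest clients changes the adversary's view in a differentially private way. Gordon et al. proved amplification in this model, with optimal parameters for randomized response and weaker ones for general randomizers. Zhou and Shi [16] obtained the optimal parameters for all pure LDP randomizers. Zhou, Shi, Chan and Maimon [17] later derived the same theorem from a general composition theory for differential obliviousness.

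The theorem assumes something about a single swap and concludes something about a single changed input. This suggests a question.

> *Can one pass from the swap to the changed input directly, without first analyzing a perfect shuffle or developing a composition theory?*

### 1.1 Our Results and Contributions

We answer the question with a three-step hybrid argument. Given a randomizer $\mathcal R$ and a shuffling protocol $\Phi$, let $\Pi(x_1,\dots,x_n):=\Phi(\mathcal R(x_1),\dots,\mathcal R(x_n))$, where the clients use independent coins. Logarithms are natural.

**Theorem 1** (Privacy amplification in the DO-shuffle model). *Let $\mathcal R$ be an $\epsilon_0$-LDP randomizer, and let $\Phi$ be an $(\epsilon_1,\delta_1)$-DO shuffler against $t<n$ corruptions. Let $\delta\in(0,1)$ satisfy*

$$\epsilon_0\le\log\frac{n-t}{16\log(2/\delta)}. \tag{1}$$

*Then $\Pi$ is $(\epsilon+\epsilon_1,\delta+\delta_1)$-DP against $t$ corruptions, where*

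$$\epsilon=\log\frac{1+\eta}{1-\eta},\qquad \eta=2(1-e^{-\epsilon_0})\sqrt{\frac{e^{\epsilon_0}\log(2/\delta)}{n-t}}\le\frac12 .$$

*The guarantee is computational or statistical, and semi-honest or malicious, according as that of $\Phi$ is.*

By convexity, $\epsilon\le(2\log 3)\,\eta\le2.2\,\eta$. This gives the bound of Zhou and Shi [16, Theorems 1 and 7],

$$\epsilon=O\left(\frac{(1-e^{-\epsilon_0})\,e^{\epsilon_0/2}\sqrt{\log(1/\delta)}}{\sqrt{n-t}}\right). \tag{2}$$

(For $\delta\le1/2$, use $\log(2/\delta)\le2\log(1/\delta)$. For $\delta>1/2$ one can take $\epsilon=0$, as shown in Section 3.3.)

Condition (1) is not a new restriction. The August 2022 version of [16] omits it from the statement of the main theorem, but the proof there applies [16, Theorem 6], which assumes it, to the honest clients. Proposition 6 shows that (2) is false if the condition is simply dropped.

Our contribution is the proof. It needs no decomposition of the randomizer into clones, no conditional distribution over permutations, no matching, and no divergence calculation for binomials. Repeated messages and continuous outputs require no separate treatment.

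## 2 Preliminaries and Definitions

Appendix A recalls the standard notions of differential privacy. For an input vector $\mathbf z=(z_1,\dots,z_c)$ and a function $\varphi$ of $c$ messages, write

$$\mathbf E_{\mathbf z}[\varphi]:=\mathbf E\big[\varphi(\mathcal R(z_1),\dots,\mathcal R(z_c))\big].$$

All functions are taken to be measurable.

### 2.1 Differentially Private Protocols and the DO-Shuffle Model

We use the model of [16]. An adversary $\mathcal A$ controls the server and a fixed set of at most $t$ clients, and it outputs a bit. It is non-uniform probabilistic polynomial-time in the computational setting and unbounded in the statistical setting. It may be semi-honest or malicious. We fix one such class of adversaries throughout. The security parameter is suppressed, since the argument applies to each of its values separately.

**Definition 2** (Differentially private protocol). *A protocol is $(\epsilon,\delta)$-DP against $t$ corruptions with respect to a relation $\sim$ if, for every adversary $\mathcal A$ and all honest input vectors $\mathbf x\sim\mathbf x'$,*

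$$\Pr[\mathcal A\text{ outputs }1\text{ on honest inputs }\mathbf x]\le e^{\epsilon}\Pr[\mathcal A\text{ outputs }1\text{ on honest inputs }\mathbf x']+\delta .$$

For $\Pi$, two vectors are related when they differ in one client's input.

**Definition 3** (DO shuffler). *A protocol $\Phi$ is an $(\epsilon_1,\delta_1)$-DO shuffler against $t$ corruptions if:*

1. *an honest execution outputs the clients' messages in random order; and*
2. *$\Phi$ is $(\epsilon_1,\delta_1)$-DP against $t$ corruptions for the relation that exchanges the messages of two honest clients.*

Only the second property is used below.

## 3 Optimal Privacy Amplification by a DO Shuffler

### 3.1 Background and Proof Overview

The proof in [16] first writes each client's output distribution as a mixture in which, with some probability, the client imitates the target. It then conditions on the multiset of messages and on the messages of the other, non-imitating clients. The theorem of [9] bounds what this information reveals, and a fractional matching between the remaining orderings brings in the DO guarantee.

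We work with input vectors instead. Suppose the target holds $a$ in one world and $b$ in the other. Choose a random client $j$ and consider the following hybrids, shown for $j\ne1$:

$$(a,\dots,x_j,\dots)\ \xrightarrow{\text{ overwrite }}\ (a,\dots,b,\dots)\ \xrightarrow{\text{ swap }}\ (b,\dots,a,\dots)\ \xrightarrow{\text{ restore }}\ (b,\dots,x_j,\dots).$$

The middle step is what a DO shuffler protects. Each outer step changes the input of a *random* client. Such a change is hard to detect even for an observer who sees every message together with its sender, because its likelihood ratio is an average of independent variables of mean one.

### 3.2 The Amplification Proof

Let $c\ge n-t$ be the number of honest clients. Increasing $n-t$ preserves (1) and decreases $\eta$, so we may replace $n-t$ by $c$ in both. Put

$$\ell=\log(2/\delta),\qquad \sigma=(1-e^{-\epsilon_0})e^{\epsilon_0/2},\qquad\text{so that}\quad c\ge16e^{\epsilon_0}\ell,\qquad \eta=2\sigma\sqrt{\ell/c}\le\tfrac12 .$$

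The following lemma handles both outer steps.

**Lemma 4** (Overwriting a random client). *With the parameters above, let $\mathbf z,\mathbf z^1,\dots,\mathbf z^c$ be input vectors of length $c$ such that each $\mathbf z^j$ agrees with $\mathbf z$ outside coordinate $j$. Then, for every $[0,1]$-valued function $\varphi$,*

$$\left|\frac1c\sum_{j=1}^c\mathbf E_{\mathbf z^j}[\varphi]-\mathbf E_{\mathbf z}[\varphi]\right|\le\eta\,\mathbf E_{\mathbf z}[\varphi]+\frac\delta4 .$$

*Proof.* If $\epsilon_0=0$, the left side vanishes, so assume $\epsilon_0>0$. Draw $y_j\leftarrow\mathcal R(z_j)$ independently; all expectations below are over this draw. Let $W_j$ be the likelihood ratio of $\mathcal R(z^j_j)$ to $\mathcal R(z_j)$, evaluated at $y_j$. The $W_j$ are independent, have mean $1$, and lie in $[e^{-\epsilon_0},e^{\epsilon_0}]$. Moreover $\mathbf E_{\mathbf z^j}[\varphi]=\mathbf E[W_j\varphi]$, so the left side of the lemma equals $|\mathbf E[X\varphi]|$ for

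$$X=\frac1c\sum_{j=1}^c(W_j-1).$$

Taking expectations in $(e^{\epsilon_0}-W_j)(W_j-e^{-\epsilon_0})\ge0$ gives

$$\operatorname{Var}(W_j)\le e^{\epsilon_0}+e^{-\epsilon_0}-2=\sigma^2 .$$

Let $s=\sqrt{\ell/c}\,/\sigma$. Then $s|W_j-1|\le s(e^{\epsilon_0}-1)=\sqrt{e^{\epsilon_0}\ell/c}\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, for either sign we have

$$\mathbf E\,e^{\pm s(W_j-1)}\le1+s^2\sigma^2\le e^{\ell/c}. \tag{3}$$

Put $\theta=cs=2\ell/\eta$. Multiplying (3) over $j$ gives $\mathbf E\,e^{\pm\theta X}\le e^{\ell}$. Finally, $u\varphi\le e^u$ for all real $u$, because $0\le\varphi\le1$. Therefore

$$\mathbf E\big[(\pm X-\eta)\varphi\big]\le\frac1\theta\,\mathbf E\,e^{\theta(\pm X-\eta)}\le\frac{e^{\ell-2\ell}}{\theta}=\frac{\eta\delta}{4\ell}\le\frac\delta4,$$

where the last step uses $\eta\le1/2<\log2\le\ell$. The two signs together give the lemma. $\square$

**Completing the proof of Theorem 1.** Number the honest clients so that the neighboring inputs are $\mathbf x=(a,x_2,\dots,x_c)$ and $\mathbf x'=(b,x_2,\dots,x_c)$. Fix an adversary $\mathcal A$. Let $F(\mathbf y)$ be the probability that $\mathcal A$ outputs $1$ when the honest clients run $\Phi$ on the messages $\mathbf y$. In $\Pi$, the adversary then outputs $1$ with probability $\mathbf E_{\mathbf x}[F]$ in one world and $\mathbf E_{\mathbf x'}[F]$ in the other.

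Let $\tau_j$ exchange coordinates $1$ and $j$, with $\tau_1$ the identity. Definition 3 gives $F(\mathbf y)\le e^{\epsilon_1}F(\tau_j\mathbf y)+\delta_1$ for all $\mathbf y$ and $j$; this is trivial when $\tau_j\mathbf y=\mathbf y$. Hence the $[0,1]$-valued functions

$$G=\max\{F-\delta_1,0\},\qquad K=\min\{e^{\epsilon_1}F,1\}$$

satisfy $G(\mathbf y)\le K(\tau_j\mathbf y)$.

Let $\mathbf u^j$ be $\mathbf x$ with coordinate $j$ overwritten by $b$, and let $\mathbf v^j=\tau_j\mathbf u^j$. Outside coordinate $j$, the vector $\mathbf u^j$ agrees with $\mathbf x$ and the vector $\mathbf v^j$ agrees with $\mathbf x'$. (For $j=1$, both vectors equal $\mathbf x'$.) All clients use the same randomizer, so applying $\tau_j$ to messages drawn from $\mathbf u^j$ produces messages drawn from $\mathbf v^j$. Thus $\mathbf E_{\mathbf u^j}[G]\le\mathbf E_{\mathbf v^j}[K]$. Applying Lemma 4 on each side of this inequality,

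$$(1-\eta)\,\mathbf E_{\mathbf x}[G]-\frac\delta4\ \le\ \frac1c\sum_{j=1}^c\mathbf E_{\mathbf u^j}[G]\ \le\ \frac1c\sum_{j=1}^c\mathbf E_{\mathbf v^j}[K]\ \le\ (1+\eta)\,\mathbf E_{\mathbf x'}[K]+\frac\delta4 . \tag{4}$$

Divide by $1-\eta\ge1/2$, and use $F\le G+\delta_1$ and $K\le e^{\epsilon_1}F$. This yields

$$\mathbf E_{\mathbf x}[F]\le\frac{1+\eta}{1-\eta}\,e^{\epsilon_1}\,\mathbf E_{\mathbf x'}[F]+\delta+\delta_1,$$

as required. The DO guarantee was applied only to $\mathcal A$ itself, on fixed message vectors, and $G$ and $K$ are never computed by any party. The conclusion therefore holds for the same class of adversaries as the hypothesis. $\square$

### 3.3 Consequences and the Parameter Range

Nothing in this section is needed for Theorem 1.

**Perfect shufflers.** A perfect shuffler is $(0,0)$-DO, so Theorem 1 includes amplification in the ordinary shuffle model. Take $t=0$. Condition (1) gives $\eta\le(1-e^{-\epsilon_0})/2$, and so

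$$e^\epsilon-1=\frac{2\eta}{1-\eta}\le\frac{4\eta}{1+e^{-\epsilon_0}}=8\,\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+1}\sqrt{\frac{e^{\epsilon_0}\log(2/\delta)}{n}} .$$

The closed-form bound of [9, Theorem 3.1] has the same hypothesis and the same right side, except that it has $\log(4/\delta)$ and an additional positive term. The shorter proof thus loses nothing against that bound. The theorem of [9] also allows adaptively chosen randomizers, and the argument extends to them. We state this for discrete outputs.

**Corollary 5** (Adaptive randomizers). *For $i\in[n]$, let $\mathcal R_i(y_{<i},\cdot)$ be $\epsilon_0$-LDP for every history $y_{<i}$, with outputs in a countable set. On input $\mathbf z$, let $\mathcal M$ draw a uniform permutation $\pi$, compute $y_i\leftarrow\mathcal R_i(y_{<i},z_{\pi(i)})$ for $i=1,\dots,n$, and output $\mathbf y$. If (1) holds with $t=0$, then $\mathcal M$ is $(\epsilon,\delta)$-DP for the $\epsilon$ of Theorem 1.*

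*Proof.* Let $c=n$, and let $\mathbf E_{\mathbf z}$ now denote expectation over the output of $\mathcal M(\mathbf z)$. First condition on $\pi$. Replacing $\mathbf z$ by $\mathbf z^j$ changes only the factor $i=\pi^{-1}(j)$ in the probability of $\mathbf y$. The likelihood ratio $W_j$ therefore depends only on $y_1,\dots,y_i$, lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$, and has mean $1$ given $y_{<i}$. So (3) holds conditionally on $y_{<i}$, and integrating out $y_n,\dots,y_1$ in turn gives $\mathbf E\,e^{\pm\theta X}\le e^\ell$.

Lemma 4 follows for each $\pi$, and hence after averaging over $\pi$. Since $\mathcal M(\mathbf u^j)$ and $\mathcal M(\mathbf v^j)$ have the same distribution, (4) holds with $G=K$ the indicator of any event. $\square$

**The condition on $\epsilon_0$.** The next statement shows that, for $\delta\le1/4$, the number of clients required by (1) is optimal up to a constant factor.

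**Proposition 6.** *Let $\delta\in(0,1/2)$ and $n\le e^{\epsilon_0}\log\frac1{2\delta}$. If binary randomized response with parameter $\epsilon_0$, followed by a perfect shuffler, is $(\epsilon,\delta)$-DP, then $\epsilon\ge\epsilon_0-\log2$.*

*Proof.* On input $(0,\dots,0)$, all messages are $0$ with probability $p=(1+e^{-\epsilon_0})^{-n}\ge\exp(-ne^{-\epsilon_0})\ge2\delta$. On input $(1,0,\dots,0)$, this event has probability $e^{-\epsilon_0}p$. Hence $p\le e^{\epsilon-\epsilon_0}p+p/2$. $\square$

For example, take $t=0$, $\delta=1/4$ and $e^{\epsilon_0}=n/\log2$. Then (2) would give $\epsilon=O(1)$, whereas in fact $\epsilon\ge\log n-O(1)$.

The main theorem of [16] prints the first factor of (2) as $1-e^{\epsilon_0}$. This is negative, and we have read it as the $1-e^{-\epsilon_0}$ of [16, Theorem 6]. If it is read as $e^{\epsilon_0}-1$, the resulting weaker bound holds for $\delta\le1/2$ without condition (1). Indeed, it follows from Theorem 1 when (1) holds. Otherwise it is $\Omega(\epsilon_0)$, and $\Pi$ is always $(\epsilon_0,0)$-DP by post-processing.

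**Large $\delta$.** Suppose (1) holds and $\delta>1/2$. In Lemma 4 we have $\mathbf EX=0$, so

$$|\mathbf E[X\varphi]|\le\tfrac12\mathbf E|X|\le\frac{\sigma}{2\sqrt c}\le\frac1{8\sqrt{\log2}}<\frac\delta2 .$$

Thus (4) holds with $\eta$ replaced by $0$ and $\delta/4$ replaced by $\delta/2$. It follows that $\Pi$ is $(\epsilon_1,\delta+\delta_1)$-DP.

## 4 Related Work

**Amplification by perfect shuffling.** Erlingsson et al. [8] proved the first general amplification theorem, and Cheu et al. [6] analyzed randomized response. The device of exchanging the target with one uniformly chosen client already appears in [8].

Sums of likelihood ratios are also familiar in this area. They underlie the privacy blanket analysis of Balle et al. [1] and its recent refinement by Takagi and Liew [15]. Girgis et al. [13] bound the moments of the likelihood ratio when all other clients hold the same input. The arguments of [1, 9, 13] use a mixture decomposition to obtain identically distributed clients. Our hybrids make that reduction unnecessary, because each $W_j$ is taken relative to client $j$'s own distribution. We do not recover the numerical accounting methods of [9] or the sharper randomizer-specific bounds of [10].

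**Amplification by DO shuffling.** The closest works are [14, 16, 17]. Pairing message vectors that differ by a swap is due to Gordon et al. [14]. Zhou and Shi [16, Lemma 8] weight these pairs by normalized likelihood ratios to obtain an exact matching. Our hybrids can be viewed as leaving such weights unnormalized, and Lemma 4 shows that they are already nearly normalized. The truncation that keeps the additive error at $\delta+\delta_1$ is a variant of the one in the composition argument of Dwork and Roth [7], which [16] also uses.

The route of [17] introduces neighbor-preserving differential obliviousness, proves a composition theorem for it, and must then establish that property for the randomization step. Ghazi et al. [12] apply the theorem of [16] to imperfect shufflers.

**Random allocation.** Lemma 4 is a privacy bound for a form of one-out-of-$c$ random allocation, studied by Feldman and Shenfeld [11], in which each coordinate has its own pair of distributions. Its proof is the standard Bernstein argument with the variance bound of Bhatia and Davis [3], and we claim no novelty for either. Balle et al. [2] analyzed a related sampling scheme by means of shuffling. Inequality (4) goes the other way and bounds shuffling by two random allocations and one swap. We have not found this reduction in earlier work.

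## 5 Conclusion

For pure LDP randomizers in the range (1), optimal amplification follows from one use of the swap guarantee and two uses of a Chernoff bound. The argument treats perfect and differentially oblivious shufflers alike. It relies on the LDP property of the randomizer, so it does not address the question in [16] of replacing the shuffler in an arbitrary shuffle-private protocol.

## A Preliminaries on Differential Privacy

**Definition 7** (Differential privacy). *A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf x)\in S]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in S]+\delta$ for every event $S$ and all $\mathbf x,\mathbf x'$ that differ in one coordinate.*

**Definition 8** (Local differential privacy). *A randomizer $\mathcal R$ is $\epsilon_0$-LDP if $\Pr[\mathcal R(x')\in S]\le e^{\epsilon_0}\Pr[\mathcal R(x)\in S]$ for every event $S$ and all inputs $x,x'$.*

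For discrete outputs, the *likelihood ratio* of $\mathcal R(x')$ to $\mathcal R(x)$ at $y$ is $\Pr[\mathcal R(x')=y]/\Pr[\mathcal R(x)=y]$. In general it is the Radon–Nikodym derivative, which exists by Definition 8. Under $\mathcal R(x)$ it has mean $1$. Applying Definition 8 in both directions shows that it lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$ almost surely.
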